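\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hg}{\hat{g}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{An Elementary Proof of the Optimal Rates for\\ Noiseless Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
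\maketitle

\begin{abstract}
Kernel ridge regression (KRR) can converge much faster with exact labels than with noisy ones. Long, Peng and Wu quantified this by an error bound that is uniform over the target function, covers misspecified targets, and extends to norms stronger than that of the native space.

We give a short, self-contained proof of their theorem, with the same hypotheses and constants. In a scale of {\it penalty-adapted norms}, the normal equation of KRR is a contraction, and one triangle inequality handles all three regimes of the theorem. The required concentration estimate is proved directly from a scalar differential inequality. Their companion bound for a single rough target then follows from Markov's inequality, now with an absolute constant. No operator inequality for fractional powers, matrix concentration theorem or interpolation theory is assumed.
\end{abstract}

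\noindent\textbf{MSC2020 Math Subject Classifications:} 41A25, 46E22, 60B20, 62G08

\section{Introduction}

We study the recovery of a function $f^*:\cX\to\RR$ from its exact values at $n$ random points $x_1,\dots,x_n$. Given a reproducing kernel Hilbert space (RKHS) $\cH$ and a penalty $\lambda>0$, kernel ridge regression (KRR) returns
\[
\hf_\lambda=\argmin_{f\in\cH}\ \frac1n\sum_{i=1}^n\big(f(x_i)-f^*(x_i)\big)^2+\lambda\|f\|_\cH^2 .
\]
Both the smoothness of the target and the size of the error are naturally measured in the spaces $\cH^s$ that run from $\cH^0=L^2$ through $\cH^1=\cH$ and beyond. For noisy labels, the rates in this scale are well understood \cite{CD,FS}.

For exact labels, Long, Peng and Wu \cite{LPW} proved that, with high probability,
\begin{equation}\label{eq:intro}
\sup_{\|f^*\|_{\cH^s}\le1}\|\hf_\lambda-f^*\|_{\cH^p}^2\le16\,\lambda^{s-p},\qquad 0\le p\le s\le2,
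\end{equation}
provided that the eigenvalues of the kernel satisfy a summability condition and $\lambda$ is at least a critical penalty $\lambda_n$. When $p\le1\le s$, the bound $16\lambda_n^{s-p}$ persists for all smaller penalties, including $\lambda=0$. Their proof writes the worst-case error as the norm of a product of noncommuting operators and estimates it in three cases: $p\le1\le s$, $s<1$ and $p>1$. Since the answer has the same form each time, it is natural to ask:
\begin{center}
{\it Is there one elementary argument that gives \eqref{eq:intro}\\ over the whole range of $p$ and $s$?}
\end{center}

\subsection{Our Contribution}

We give such an argument. It proves both noiseless upper bounds of \cite{LPW} and takes no lemma from that paper.

\paragraph*{One contraction for all regimes.}
Let $\mu_j$ be the eigenvalues of the kernel and put $w_j=1+\lambda/\mu_j$. In the eigenbasis, the normal equation for the error $u=f^*-\hf_\lambda$ reads
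\[
w_ju_j=(w_j-1)f_j^*+(Du)_j,
\]
where $(Du)_j$ is the error made in computing the $j$th coefficient of $u$ from the sample. We measure both sides in an $\ell^2$ norm weighted by a power of $w_j$. The last term is then at most $3/4$ of the left side and can be absorbed. This gives \eqref{eq:intro}, with $16=(1-3/4)^{-2}$. For penalties below $\lambda_n$, we test the normal equation against $u$ itself.

\paragraph*{Concentration from calculus.}
The factor $3/4$ comes from the concentration of a sum of independent rank-one matrices. Along a rank-one direction, the function $\varphi(t)=\tr e^{A+tvv^\top}$ with $\|v\|=1$ satisfies $\varphi''\le\varphi'$. This fact and Jensen's inequality give the required tail bound.

\paragraph*{Rough targets from Markov's inequality.}
For a target too rough for a uniform bound, we cut the spectrum at a level that depends on the confidence parameter. A first-moment estimate then recovers the confidence dependence obtained in \cite{LPW}, with the constant $C_{s,\gamma}$ of that paper replaced by $6$.

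\subsection{Related Work}

We describe the original proof and then identify the earlier ideas on which ours relies.

\paragraph*{KRR with exact labels.}
The proof of the uniform bound in \cite{LPW} uses Minsker's operator Bernstein inequality \cite{Min}, which rests on Lieb's concavity theorem, and the Cordes inequality for fractional powers. It proceeds by a five-factor splitting when $p\le1\le s$, a limit when $\lambda=0$, a resolvent identity with a further splitting when $s<1$, and passage to adjoints when $p>1$. It is phrased through a random feature representation, which its authors note is inessential. Their single-target bound also uses an $L^q$ embedding, obtained by real interpolation as in \cite{ZLL}, and Rosenthal's inequality. We need none of these steps. We do keep the central idea of \cite{LPW}, namely the refined degrees of freedom and the associated concentration event, as well as the splitting of a rough target by frequency.

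Chen, Luo and Peng \cite{CLP} apply the bound of \cite{LPW} to random feature methods for PDEs and adapt its concentration argument. Ming and Yu \cite{MY} prove uniform random feature approximation bounds under a sample size condition of the same type. We are not aware of an earlier simplification of the proof in \cite{LPW}.

\paragraph*{Direct analyses of regularized least squares.}
Treating the sampled problem as a perturbation of the continuous one in a scale of norms is a classical approach; see Cox \cite{Cox}. The norm $(\|\cdot\|_{L^2}^2+\lambda\|\cdot\|_\cH^2)^{1/2}$, which is one member of our scale, and contraction arguments in it are standard for smoothing splines \cite{SC}. Our treatment of small penalties is a form of the variational argument behind superconvergence \cite{Sch,SK}. Its closest relative is the bound of Tuo and Zou \cite[Theorem~1]{TZ} for well-specified noiseless KRR in Sobolev spaces. Mourtada and Rosasco \cite{MR} analyze ridge regression without matrix concentration. Their bound concerns the expected $L^2$ error for one well-specified target, and it is effective for $\lambda\gtrsim1/n$, whereas the noiseless rates call for much smaller penalties.

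\paragraph*{Matrix concentration.}
The trace exponential method is due to Ahlswede and Winter \cite{AW} and was sharpened in \cite{Oli,Tro}. Removing the dimension by using a test function that vanishes at zero comes from \cite{HKZ,Min}. The two trace inequalities we use are special cases of the Klein and Golden--Thompson inequalities; see \cite{FT} for the history of the latter. We claim no novelty for these statements. The point is that the cases needed here can be proved in a few lines.

\subsection{Notations}

We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. An unmarked norm is the $\ell^2$ norm of a vector or the operator norm of a matrix, and $\preceq$ is the semidefinite order. Products and powers of sequences are taken entrywise. The symbols $\lesssim$ and $\asymp$ suppress constants independent of $n$, $\lambda$ and $\delta$.

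\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{LPW}. Let $\rho$ be a probability measure on $\cX$. The inputs $x_1,\dots,x_n$ are independent with law $q\dd\rho$, where the density $q$ is positive $\rho$-almost everywhere.

\paragraph*{Kernel and interpolation spaces.}
Let $k$ be a kernel with RKHS $\cH$ and $\int k(x,x)\dd\rho(x)<\infty$. Its integral operator on $L^2(\rho)$ has summable eigenvalues $\mu_1\ge\mu_2\ge\dots>0$, and the eigenfunctions $e_j$ are assumed to form an orthonormal basis. We identify $g\in L^2(\rho)$ with its sequence of coefficients $g_j=\langle g,e_j\rangle_\rho$. For $s\ge0$, the space $\cH^s$ is defined by the norm
\[
\|g\|_{\cH^s}^2=\sum_j\mu_j^{-s}g_j^2 .
\]
As in \cite{LPW}, $\cH=\cH^1$; that is, the functions $\sqrt{\mu_j}\,e_j$ form an orthonormal basis of $\cH$.

\paragraph*{Point values.}
Every $g\in\cH$ satisfies $g(x)=\sum_jg_je_j(x)$. If $\sum_j\mu_j^\gamma<\infty$, then $\sum_j\mu_j^\gamma e_j(x)^2<\infty$ outside a null set. By the Cauchy--Schwarz inequality, outside this one set the series $\sum_jg_je_j(x)$ converges absolutely for every $g\in\cH^\gamma$, and its sum is what we mean by $g(x)$. This gives meaning to a supremum over misspecified targets. For one fixed target, all versions give the same labels almost surely.

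\paragraph*{Weighted KRR.}
Put $\langle g,h\rangle_n=\frac1n\sum_{i=1}^ng(x_i)h(x_i)/q(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$, so that $\EE\langle g,h\rangle_n=\langle g,h\rangle_\rho$. For $\lambda>0$, let
\[
\hf_\lambda=\argmin_{f\in\cH}\ \|f-f^*\|_n^2+\lambda\|f\|_\cH^2 .
\]
Ordinary KRR is the case $q\equiv1$. The minimizer is characterized by the normal equation
\begin{equation}\label{eq:normal}
\langle f^*-\hf_\lambda,h\rangle_n=\lambda\langle\hf_\lambda,h\rangle_\cH\qquad\text{for all }h\in\cH,
\end{equation}
and so depends linearly on $f^*$. For $f^*\in\cH$, let $\hf_0$ be the interpolant of the data with least $\cH$ norm. It satisfies \eqref{eq:normal} with $\lambda=0$. By minimality, it is $\cH$-orthogonal to every $h\in\cH$ that vanishes at the inputs.

\section{The Penalty-Adapted Norms}\label{sec:norms}

\begin{definition}[Penalty-adapted norms]
Given $\lambda>0$, let $w_j=1+\lambda/\mu_j$. For a real sequence $a$ and $r\in\RR$, set
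\[
|a|_r=\Big(\sum_jw_j^ra_j^2\Big)^{1/2}\in[0,\infty].
\]
\end{definition}

Since $w_j\ge1$, the quantity $|a|_r$ is nondecreasing in $r$. For $r\ge0$, it is finite exactly on $\cH^r$, because $\lambda/\mu_j\le w_j\le(\mu_1+\lambda)/\mu_j$. We also have
\begin{align}
\lambda^{p/2}\|g\|_{\cH^p}&\le|g|_r&&\text{if }0\le p\le r,\label{eq:error}\\
|(w-1)g|_{r-2}&\le\lambda^{s/2}\|g\|_{\cH^s}&&\text{if }r\le s\le2,\ s\ge0.\label{eq:source}
\end{align}
Both hold term by term. With $t=\lambda/\mu_j$, they follow from $t^p\le(1+t)^r$ and from $t^2(1+t)^{r-2}\le t^2(1+t)^{s-2}\le t^s$.

\subsection{Degrees of Freedom}

In terms of the weights, the quantities introduced in \cite{LPW} are as follows.

\begin{definition}[$\gamma$-degrees of freedom and critical penalty, \cite{LPW}]
Let $\gamma\in(0,1]$ satisfy $\sum_j\mu_j^\gamma<\infty$. Set
\[
N_\gamma(\lambda)=\sum_jw_j^{-\gamma},\qquad
F_\gamma(\lambda)=\esssup_{x\in\cX}\frac1{q(x)}\sum_jw_j^{-\gamma}e_j(x)^2 .
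\]
For $n\ge1$ and $\delta\in(0,1)$, the critical penalty $\Lambda_\gamma(n,\delta)$ is the infimum of all $\lambda$ such that
\begin{equation}\label{eq:critical}
n\ge5F_\gamma(\lambda)\max\big\{1,\log(14F_\gamma(\lambda)/\delta)\big\}.
\end{equation}
\end{definition}

We assume throughout that $\Lambda_\gamma(n,\delta)<\infty$, since the bounds are otherwise void. For $\lambda\le\lambda'$ we have $F_\gamma(\lambda')\le F_\gamma(\lambda)\le(\lambda'/\lambda)^\gamma F_\gamma(\lambda')$, so $F_\gamma$ is finite and continuous on $(0,\infty)$. Integrating against $q\dd\rho$ gives $F_\gamma(\lambda)\ge N_\gamma(\lambda)$, and the latter tends to infinity as $\lambda\to0$. Hence $\Lambda_\gamma(n,\delta)$ is positive and itself satisfies \eqref{eq:critical}.

\subsection{Controlling the Sampling Defect}

The \emph{sampling defect} of $g$ is the sequence
\[
(Dg)_j=\langle g,e_j\rangle_\rho-\langle g,e_j\rangle_n .
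\]
The next proposition expresses the concentration event of \cite{LPW} in these terms. It is proved from first principles in Appendix~\ref{app:defect}.

\begin{proposition}\label{pro:defect}
Let $\gamma\in(0,1]$ satisfy $\sum_j\mu_j^\gamma<\infty$. With probability at least $1-\delta$, for all $\lambda\ge\Lambda_\gamma(n,\delta)$ and all $g\in\cH^\gamma$,
\begin{equation}\label{eq:defect}
|Dg|_{-\gamma}\le\tfrac34|g|_\gamma .
\end{equation}
\end{proposition}

For $g\in\cH$ we have $\|g\|_\rho^2-\|g\|_n^2=\sum_j(Dg)_jg_j\le|Dg|_{-\gamma}|g|_\gamma$ and $|g|_\gamma^2\le|g|_1^2=\|g\|_\rho^2+\lambda\|g\|_\cH^2$. Therefore \eqref{eq:defect} implies
\begin{equation}\label{eq:coercive}
\tfrac14|g|_1^2\le\|g\|_n^2+\lambda\|g\|_\cH^2\qquad\text{for all }g\in\cH .
\end{equation}

\section{Main Results}

We begin with the bound that holds for all targets at once.

\begin{theorem}[Uniform learnability]\label{thm:uniform}
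Let $n\ge1$ and $\delta\in(0,1)$. Let $\gamma\in(0,1]$ satisfy $\sum_j\mu_j^\gamma<\infty$, and put $\lambda_n=\Lambda_\gamma(n,\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all $0\le p\le s\le2$ with $s\ge\gamma$ and $p\le2-\gamma$. For every $\lambda\ge\lambda_n$,
\begin{equation}\label{eq:main}
\sup_{\|f^*\|_{\cH^s}\le1}\|\hf_\lambda-f^*\|_{\cH^p}^2\le16\max(\lambda,\lambda_n)^{s-p}.
\end{equation}
If $p\le1\le s$, then \eqref{eq:main} also holds for every $\lambda\in[0,\lambda_n]$.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The three assertions of the uniform learnability theorem in \cite[Section~4.2]{LPW} are the following special cases. In each, the summability hypothesis forces $\gamma>0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Regime & $\gamma$ & Penalty & Bound\\
\hline
$p\le1\le s$ & $1$ & $0\le\lambda\le\Lambda_1(n,\delta)$ & $16\Lambda_1(n,\delta)^{s-p}$\\
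$p>1$, $\sum_j\mu_j^{2-p}<\infty$ & $2-p$ & $\lambda\ge\Lambda_{2-p}(n,\delta)$ & $16\lambda^{s-p}$\\
$s<1$, $\sum_j\mu_j^s<\infty$ & $s$ & $\lambda\ge\Lambda_s(n,\delta)$ & $16\lambda^{s-p}$\\
\hline
\end{tabular}
\end{center}

Targets of smoothness $s<\gamma$ are learned at the same rate, on an event that depends on the target.

\begin{theorem}[Single-target learnability]\label{thm:single}
Let $n\ge1$, $\delta_1,\delta_2\in(0,1)$ and $0\le p\le s<\gamma\le1$, where $\sum_j\mu_j^\gamma<\infty$. Fix $\lambda\ge\Lambda_\gamma(n,\delta_1)$ and $f^*$ with $\|f^*\|_{\cH^s}\le1$. With probability at least $1-\delta_1-\delta_2$,
\[
\|\hf_\lambda-f^*\|_{\cH^p}^2\le\Big(1+6\,\delta_2^{-\frac{\gamma-s}{2\gamma}}\Big)^2\lambda^{s-p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:single}. The corresponding theorem of \cite{LPW} has $5$ and $C_{s,\gamma}$ in place of $1$ and $6$.

\begin{remark}[Polynomial decay and optimality]
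Suppose that $\mu_j\asymp j^{-\beta}$ with $\beta\gamma>1$ and that $F_\gamma\lesssim N_\gamma$. The latter holds, for instance, when $q\equiv1$ and the eigenfunctions are uniformly bounded. Then $F_\gamma(\lambda)\lesssim\sum_j\min\{1,(\mu_j/\lambda)^\gamma\}\lesssim\lambda^{-1/\beta}$, so $\lambda_n\lesssim(n^{-1}\log(14n/\delta))^\beta$. At $\lambda=\lambda_n$, both theorems give the rate $n^{-\beta(s-p)}$ up to logarithms.

This matches the lower bound of \cite{LPW}, which is the usual dimension count. For any inputs, some $f\in\operatorname{span}\{e_1,\dots,e_{n+1}\}$ with $\|f\|_{\cH^s}=1$ vanishes at all of them. The targets $\pm f$ produce the same data, so every estimator has squared error at least $\|f\|_{\cH^p}^2\ge\mu_{n+1}^{s-p}$ on one of the two.
\end{remark}

\section{Conclusion and Discussion}

The noiseless upper bounds of \cite{LPW} follow from the normal equation and one estimate on the sampling defect. The proof also explains the range of exponents. The defect can be absorbed in the norm $|\cdot|_r$ when $r\in[\gamma,2-\gamma]$. This norm links the source condition to the error when $r\in[p,s]$. The hypotheses $s\ge\gamma$ and $p\le2-\gamma$ say precisely that the two intervals meet. The results of \cite{LPW} on saturation and on noisy labels are separate statements, which we have not treated.

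The randomness of the inputs enters Theorem~\ref{thm:uniform} only through \eqref{eq:defect}. The same bound therefore holds for any deterministic points and positive weights that satisfy this inequality.

\appendix

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

We work on the event of Proposition~\ref{pro:defect}. Let $\|f^*\|_{\cH^s}\le1$ and $u=f^*-\hf_\lambda$. Since $\gamma\le\min(s,1)$, we have $u\in\cH^\gamma$.

\paragraph*{Penalties $\lambda\ge\lambda_n$.}
Taking $h=e_j$ in \eqref{eq:normal} gives $u_j-(Du)_j=(w_j-1)(f_j^*-u_j)$, that is,
\[
wu=(w-1)f^*+Du .
\]
Let $r=\max(p,\gamma)$, so that $r\le s$ and $r-2\le-\gamma$. By \eqref{eq:source} and \eqref{eq:defect},
\[
|u|_r=|wu|_{r-2}\le|(w-1)f^*|_{r-2}+|Du|_{-\gamma}\le\lambda^{s/2}+\tfrac34|u|_\gamma .
\]
The right side is finite, so $|u|_r$ is finite. Since $|u|_\gamma\le|u|_r$, it follows that $|u|_r\le4\lambda^{s/2}$. Now \eqref{eq:error} gives $\|u\|_{\cH^p}\le4\lambda^{(s-p)/2}$.

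\paragraph*{Penalties $0\le\lambda\le\lambda_n$, when $p\le1\le s$.}
Here $u\in\cH$, and we form the weights and norms with $\lambda_n$ in place of $\lambda$. Taking $h=u$ in \eqref{eq:normal} gives $\|u\|_n^2=\lambda\langle\hf_\lambda,u\rangle_\cH$. If $\lambda>0$, this shows that $\langle\hf_\lambda,u\rangle_\cH\ge0$. If $\lambda=0$, the inner product is zero, because $u$ vanishes at the inputs. In either case $\|u\|_n^2\le\lambda_n\langle\hf_\lambda,u\rangle_\cH$. By \eqref{eq:coercive}, the Cauchy--Schwarz inequality and \eqref{eq:source},
\[
\tfrac14|u|_1^2\le\|u\|_n^2+\lambda_n\|u\|_\cH^2\le\lambda_n\langle f^*,u\rangle_\cH
=\sum_j(w_j-1)f_j^*u_j\le|(w-1)f^*|_{-1}|u|_1\le\lambda_n^{s/2}|u|_1 .
\]
Thus $|u|_1\le4\lambda_n^{s/2}$, and \eqref{eq:error} gives $\|u\|_{\cH^p}\le4\lambda_n^{(s-p)/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

As in the proof of the Marcinkiewicz interpolation theorem, we let the splitting depend on the level of the tail estimate. Put $\tau=\lambda\delta_2^{1/\gamma}\le\lambda$ and $\kappa=\delta_2^{-(\gamma-s)/(2\gamma)}$. Write $f^*=h+g$, where $h=\sum_{\mu_j\ge\tau}f_j^*e_j$. Comparing coefficients gives
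\[
\|h\|_{\cH^\gamma}^2\le\tau^{s-\gamma}=\kappa^2\lambda^{s-\gamma},\qquad
\|g\|_{\cH^p}^2\le\lambda^{s-p},\qquad
\EE\|g\|_n^2=\|g\|_\rho^2\le\tau^s=\delta_2\kappa^2\lambda^s .
\]
By Markov's inequality and Proposition~\ref{pro:defect}, with probability at least $1-\delta_1-\delta_2$ we have both $\|g\|_n\le\kappa\lambda^{s/2}$ and \eqref{eq:defect}. We work on this event.

Let $\hat h$ and $\hg$ be the KRR estimates of $h$ and $g$, so that $\hf_\lambda=\hat h+\hg$. The bound of Appendix~\ref{app:uniform}, applied with smoothness $\gamma$, yields
\[
\|\hat h-h\|_{\cH^p}\le4\lambda^{(\gamma-p)/2}\|h\|_{\cH^\gamma}\le4\kappa\lambda^{(s-p)/2}.
\]
The normal equation for $\hg$, tested against $\hg$, reads $\|\hg\|_n^2+\lambda\|\hg\|_\cH^2=\langle g,\hg\rangle_n$. This forces $\|\hg\|_n\le\|g\|_n$, so both sides are at most $\|g\|_n^2$. By \eqref{eq:error} and \eqref{eq:coercive},
\[
\|\hg\|_{\cH^p}\le\lambda^{-p/2}|\hg|_1\le2\lambda^{-p/2}\|g\|_n\le2\kappa\lambda^{(s-p)/2}.
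\]
Adding the bounds on $\hat h-h$, $\hg$ and $g$ gives $\|\hf_\lambda-f^*\|_{\cH^p}\le(1+6\kappa)\lambda^{(s-p)/2}$. \qed

\section{Proof of the Sampling Estimate}\label{app:defect}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:trace}
Let $A,B$ be real symmetric $d\times d$ matrices, $v\in\RR^d$ a unit vector and $t\in\RR$. Then
\[
\text{\rm(i)}\quad\tr e^A+\tr(e^AB)\le\tr e^{A+B},\qquad\qquad
\text{\rm(ii)}\quad\tr e^{A+tvv^\top}\le\tr e^A+(e^t-1)\,v^\top e^Av .
\]
\end{lemma}

\begin{proof}
For a symmetric matrix $M$, the number $v^\top\psi(M)v$ is an average of $\psi$ over the eigenvalues of $M$, with weights that do not depend on $\psi$. The scalar Jensen inequality therefore gives
\begin{equation}\label{eq:jensen}
e^{v^\top Mv}\le v^\top e^Mv,\qquad v^\top e^{aM}v\le(v^\top e^Mv)^a\quad\text{for }0\le a\le1.
\end{equation}

(i) Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $A$, with eigenvalues $a_1,\dots,a_d$. Then $v_j^\top e^{A+B}v_j\ge e^{a_j+v_j^\top Bv_j}\ge e^{a_j}(1+v_j^\top Bv_j)$. Sum over $j$.

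(ii) Let $A_t=A+tvv^\top$ and $\varphi(t)=\tr e^{A_t}$. Duhamel's formula for the derivative of the exponential reads $\frac{\mathrm d}{\mathrm dt}e^{A_t}=\int_0^1e^{aA_t}vv^\top e^{(1-a)A_t}\dd a$. It gives $\varphi'(t)=v^\top e^{A_t}v$ and then, with \eqref{eq:jensen},
\[
\varphi''(t)=\int_0^1\big(v^\top e^{aA_t}v\big)\big(v^\top e^{(1-a)A_t}v\big)\dd a\le\varphi'(t).
\]
So $e^{-t}\varphi'(t)$ is nonincreasing. Hence $\varphi'(t)-e^t\varphi'(0)$ is nonnegative for $t\le0$ and nonpositive for $t\ge0$. Thus $\varphi(t)-e^t\varphi'(0)$ is largest at $t=0$, which is (ii).
\end{proof}

\begin{lemma}\label{lem:concentration}
Let $z_1,\dots,z_n$ be i.i.d.\ random vectors in $\ell^2$. Suppose that $\|z_i\|^2\le F$ almost surely, that $\Sigma=\EE z_iz_i^\top\preceq I$, and that $n\ge5F>0$. Then $W=\frac1n\sum_iz_iz_i^\top-\Sigma$ satisfies
\[
\PP\{\|W\|>3/4\}\le8\tr(\Sigma)\,e^{-n/(5F)} .
\]
\end{lemma}

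\begin{proof}
Keeping only the first $d$ coordinates preserves the hypotheses and does not increase $\tr\Sigma$. The norms of the resulting $d\times d$ corners of $W$ increase to $\|W\|$ as $d\to\infty$. We may therefore assume that $z_i\in\RR^d$.

Let $\theta=\pm1/(2F)$ and $c=3/(20F)$. For $|t|\le1/2$, the power series of the exponential gives $e^t-1-t\le4(\sqrt e-\frac32)t^2\le\frac35t^2$. For $t=\theta\|z_i\|^2$, this yields $e^t-1\le(\theta+c)\|z_i\|^2$. Write $z_i=\|z_i\|v$ with $v$ a unit vector, and apply part (ii) and then part (i) of Lemma~\ref{lem:trace}. For every fixed symmetric $A$, we obtain
\[
\EE\tr e^{A+\theta z_iz_i^\top}\le\tr e^A+(\theta+c)\,\EE z_i^\top e^Az_i
=\tr e^A+(\theta+c)\tr(e^A\Sigma)\le\tr e^{A+(\theta+c)\Sigma}.
\]
Use this for each $z_i$ in turn, conditionally on the remaining ones. The result is $\EE\tr e^{n\theta W}\le\tr e^{nc\Sigma}$. Put $m=n/F\ge5$, average over the two signs of $\theta$, and subtract $\tr I$:
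\[
\EE\tr\big[\cosh(mW/2)-I\big]\le\tr\big[e^{3m\Sigma/20}-I\big]\le e^{3m/20}\tr\Sigma .
\]
The last step uses $e^{a\sigma}-1\le\sigma(e^a-1)$ for $\sigma\in[0,1]$. The trace on the left is always nonnegative. When $\|W\|>3/4$, it is at least
\[
\cosh(3m/8)-1=\tfrac12e^{3m/8}\big(1-e^{-3m/8}\big)^2\ge\tfrac18e^{3m/8}.
\]
Since $\frac38-\frac3{20}>\frac15$, Markov's inequality proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:defect}}

The weights increase with $\lambda$, while $D$ does not depend on $\lambda$. As $\lambda$ grows, the left side of \eqref{eq:defect} thus decreases and the right side increases. It suffices to treat $\lambda=\Lambda_\gamma(n,\delta)$, which satisfies \eqref{eq:critical}. Let $F=F_\gamma(\lambda)$ and
\[
z_i=q(x_i)^{-1/2}\big(w_j^{-\gamma/2}e_j(x_i)\big)_{j\ge1}.
\]
Then $\|z_i\|^2\le F$ almost surely. By orthonormality of the $e_j$, we have $\Sigma=\diag(w_j^{-\gamma})\preceq I$ and $\tr\Sigma=N_\gamma(\lambda)\le F$. By Lemma~\ref{lem:concentration} and \eqref{eq:critical}, $\|W\|\le3/4$ outside an event of probability at most $8Fe^{-n/(5F)}\le\delta$.

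Given $g\in\cH^\gamma$, put $a=w^{\gamma/2}g\in\ell^2$. Then $z_i^\top a=q(x_i)^{-1/2}g(x_i)$, and hence $Wa=-w^{-\gamma/2}Dg$. Whenever $\|W\|\le3/4$, it follows that
\[
|Dg|_{-\gamma}=\|Wa\|\le\tfrac34\|a\|=\tfrac34|g|_\gamma ,
\]
which is \eqref{eq:defect}. \qed

\end{document}
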